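\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\SOL}{\mathrm{SOL}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\codim}{codim}

\title[Generic families of complementarity problems]{Error bounds in generic families of complementarity problems with polynomial data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $f,g\colon\R^n\to\R^n$ be polynomial maps of degree at most $d$, where $n,d\ge2$. Pham and Nguyen showed that the associated complementarity problem has a Lipschitzian error bound when the pair $(f,g)$ is generic. We study how far this extends to all members of a generic $k$-parameter family of pairs. For fixed $d$ and $k\le n^2/1000$, we prove that the best exponent in a local H\"olderian error bound is
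$$\max\big\{k+1,\ \exp\Theta\big((k/n)^{1/d}\big)\big\}.$$
Thus, for large $n$, the exponent is exactly $k+1$ up to a number of parameters of order $n(\log n)^d$. An explicit example shows that beyond this order it has no bound polynomial in $n$.
\end{abstract}

\maketitle

\section{Introduction}

Let $f,g\colon\R^n\to\R^n$ be polynomial maps of degree at most $d$, where $n,d\ge2$. The \emph{polynomial complementarity problem} $\mathrm{PCP}(f,g)$ asks for the points $x\in\R^n$ with
$$f(x)\ge0,\qquad g(x)\ge0,\qquad \langle f(x),g(x)\rangle=0.$$
These points form the zero set $\SOL(f,g)$ of the \emph{natural map} $\m:=\min\{f,g\}$, the minimum being taken componentwise. The problem has a \emph{local error bound with exponent} $\alpha\ge1$ if each compact set $K\subset\R^n$ admits a constant $c>0$ with
\begin{equation}\label{EB}
c\,\dist(x,\SOL(f,g))^\alpha\le\|\m(x)\|\quad\text{for all } x\in K.
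\end{equation}

For affine data one may take $\alpha=1$, by a theorem of Robinson \cite{Rob}. For polynomial data, Pham and Nguyen \cite[Theorem 5.1]{PN} proved \eqref{EB} with $\alpha=(d+1)(3d)^{3n-2}$, building on \cite{DK,LMP}. Other effective \L ojasiewicz inequalities can be found in \cite{BM,Kol}. All these exponents are exponential in $n$, as they must be: a classical system of equations \cite[Example 1]{Kol} requires $\alpha\ge d^n$.

Generic problems, whose study goes back to Saigal and Simon \cite{SS} (see \cite{HIST} for recent work), behave much better. Outside a nowhere dense semialgebraic set of pairs $(f,g)$, the solution set is finite and \eqref{EB} holds with $\alpha=1$, even globally \cite[Propositions 3.1 and 5.1]{PN}. When the data depend on parameters, however, the exceptional set cannot in general be avoided. It is then natural to ask which exponent serves all members of a generic $k$-parameter family.

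For rational $\alpha\ge1$, let $\Sigma(\alpha)$ be the set of pairs that have no local error bound with exponent $\alpha$. It is a semialgebraic subset of the space of all pairs of degree at most $d$. Put
$$E_{n,d}(k):=\inf\{\alpha\in\mathbb{Q}\ :\ \alpha\ge1,\ \codim\Sigma(\alpha)>k\}.$$
By transversality, a generic smooth $k$-parameter family misses $\Sigma(\alpha)$ if $\alpha>E_{n,d}(k)$. If $\alpha<E_{n,d}(k)$, then some such family meets $\Sigma(\alpha)$, and so do all its $C^1$-small perturbations. As in \cite{PN}, both $f$ and $g$ vary. The results just quoted give
$$E_{n,d}(0)=1,\qquad E_{n,d}(k)\le(d+1)(3d)^{3n-2}.$$
We prove the following.
\begin{enumerate}
\item[(i)] An explicit example shows that $E_{n,d}(k)\ge d^s$ whenever $1\le s\le n$ and $k\ge n\binom{s+d}{d}$.
\item[(ii)] For $k\le n^2/1000$, this example gives the correct growth:
$$\max\big\{k+1,\,2^{\frac14(k/n)^{1/d}}\big\}\le E_{n,d}(k)\le\max\big\{k+1,\,2^{C(k/n)^{1/d}}\big\},$$
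where $C$ depends only on $d$.
\item[(iii)] For fixed $d$ and large $n$, the exponent equals $k+1$ up to a threshold of order $n(\log n)^d$. It is polynomially bounded in $n$ if and only if $k=O(n(\log n)^d)$.
\item[(iv)] For all $n,d\ge2$, we have $E_{n,d}(k)=k+1$ when $k\le n(d-1)+1$. This is exactly the range in which all members of a generic family have finite solution sets.
\end{enumerate}

The value $k+1$ is suggested by singularity theory, since a zero of the form $t^{k+1}$ has codimension $k$. But polynomials of degree $d$ realize arbitrary jets only up to order $d$, so jet transversality does not apply when $k$ is much larger than $d$. Indeed, (i) shows that the suggested value is eventually wrong.

The closest earlier work that we know is that of Pukhlikov \cite{Puk} on a problem of Gabrielov and Khovanskii. He bounds by $\exp O(\sqrt n)$ the multiplicity of an isolated zero of a complex system that is general in a subvariety of codimension at most $n$. The multiplicity dominates the exponent, but it does not give the sharp value, and it does not apply to the nonisolated solutions that occur in (ii) and (iii). The finiteness assertion in (iv) is a real counterpart of a theorem of Tseng \cite{Tse} on hypersurfaces containing a curve. Our method is to count the orders of vanishing of polynomials along an arc, in the spirit of classical arguments with Weierstrass gaps.

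Section~\ref{S2} collects the tools, and Section~\ref{S3} contains the examples. Section~\ref{S4} derives restrictions on arcs in generic families. These are turned into error bounds in Section~\ref{S5}.

\section{Preliminaries}\label{S2}

\subsection{Notations}
We write $\PP_j$ for the space of real polynomials on $\R^n$ of degree at most $j$, and $\PP:=\PP_d$. Gradients are rows, and $\nabla F$ is the Jacobian matrix of a map $F$. We put $[a]_+:=\max\{a,0\}$, $\dist(x,\emptyset):=1$ and $\codim\emptyset:=\infty$. A \emph{selection} of $(f,g)$ is a map $F\in\PP^n$ with $F_i\in\{f_i,g_i\}$ for every $i$. For the standard facts of semialgebraic geometry we refer to \cite{BCR}.

\subsection{Arcs and orders}
Let $\OO:=\R[[t]]$. The symbol $\ord$ denotes the order of vanishing at $t=0^+$ of a power series or a semialgebraic function, possibly vector-valued. An \emph{arc} is a nonconstant $\gamma\in\R[t]^n$. We attach to it the finite sets
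$$A:=\{\ord p(\gamma):p\in\PP_1\}\setminus\{\infty\},\qquad D:=\{\ord p(\gamma):p\in\PP\}\setminus\{\infty\}.$$
Write $A=\{0=a_0<a_1<\dots<a_r\}$ and put $a_i:=\infty$ for $r<i\le n$. In suitable affine coordinates, which we call \emph{adapted}, $\ord\gamma_i=a_i$ for $i=1,\dots,n$. The least positive element of $D$ is $a_1$, and $D$ contains every sum of at most $d$ elements of $A$. We recall that $|X+Y|\ge|X|+|Y|-1$ for nonempty finite sets of integers, and we write $X_{<y}:=X\cap[0,y)$.

For a real subspace $N$ of $\OO^n$ or $(\OO/t^\ell)^n$, let $N_e\subset\R^n$ consist of the coefficients of $t^e$ in those elements of $N$ that have order at least $e$. Then
$$\dim(N\bmod t^\ell)=\sum_{e<\ell}\dim N_e.$$
In particular, $\PP_1(\gamma)$ and $\PP(\gamma)$ have dimensions $|A_{<\ell}|$ and $|D_{<\ell}|$ modulo $t^\ell$.

\begin{lemma}\label{Lmod}
Let $N\subset(\OO/t^\ell)^n$ be a submodule with $r$ generators. Then $\dim N_e\le r$ for all $e<\ell$, and the projection onto some set of at most $r$ coordinates is injective on $N$.
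\end{lemma}

\begin{proof}
The module $N$ is a direct sum of at most $r$ cyclic modules. Hence the kernel $t^{\ell-1}N_{\ell-1}$ of multiplication by $t$ has dimension at most $r$. Multiplying by powers of $t$, we see that $N_e\subset N_{\ell-1}$, and that coordinates which are injective on $N_{\ell-1}$ are injective on $N$.
\end{proof}

\begin{lemma}\label{Larc}
If $(f,g)\in\Sigma(\alpha)$, then there are an arc $\gamma$ with $\gamma(0)\in\SOL(f,g)$ and a selection $F$ such that
$$L:=\ord\m(\gamma)=\ord F(\gamma)\quad\text{and}\quad\delta:=\ord\dist(\gamma,\SOL(f,g))$$
are finite and satisfy $L>\alpha\delta$ and $\delta\ge a_1$.
\end{lemma}

\begin{proof}
The semialgebraic set $\{(x,\epsilon):\|\m(x)\|<\epsilon\dist(x,\SOL(f,g))^\alpha\}$ has a point $(x^*,0)$ in its closure, and $x^*$ is a solution. The curve selection lemma gives an analytic semialgebraic curve starting at $x^*$ along which $\alpha\delta<L<\infty$. The distance function and $\m$ are locally Lipschitz, so a long Taylor truncation $\gamma$ has the same two orders. For small $t>0$, the map $\m$ agrees along $\gamma$ with one selection. Finally, $\delta\ge\ord(\gamma-x^*)=a_1$.
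\end{proof}

\subsection{Error bounds for polynomial systems}
For $e\ge2$ let $\mathscr{R}(s,e):=e(3e-3)^{s-1}$. D'Acunto and Kurdyka \cite{DK} proved that a polynomial $P$ of degree at most $e$ in at most $s$ variables satisfies $\|\nabla P\|\ge c|P|^{1-1/\mathscr{R}(s,e)}$, with some $c>0$, near each of its zeros. The next lemma follows the argument of \cite{LMP}. Carath\'eodory's theorem makes the exponent independent of the number of constraints.

\begin{lemma}\label{LEB}
Let $\Phi$ be the maximum of finitely many polynomials $\varphi_i$ on $\R^s$ of degree at most $e$, and let $\Phi(u^*)\le0$. Put $N:=\mathscr{R}(2s,e+1)$. Then
$$\dist(u,\{\Phi\le0\})=O\big([\Phi(u)]_+^{1/N}\big)\quad\text{as } u\to u^*.$$
\end{lemma}

\begin{proof}
Let $w(y)$ be the shortest vector in the convex hull of the gradients of those $\varphi_i$ that attain the maximum at $y$. It is a convex combination $\sum_{i\in J}\lambda_i\nabla\varphi_i(y)$ of at most $s+1$ of them. At $(y,\lambda)$, the polynomial $\sum_{i\in J}\lambda_i\varphi_i(y)$ on $\R^s\times\{\sum\lambda_i=1\}$ has value $\Phi(y)$ and gradient $(w(y),0)$. There are finitely many sets $J$, and $\lambda$ stays in a compact simplex. Hence $\|w(y)\|\ge c\,\Phi(y)^{1-1/N}$ for all $y$ near $u^*$ with $\Phi(y)>0$. At such a point, $\Phi^{1/N}$ decreases in the direction $-w(y)$ at rate at least $c/N$.

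Let $y$ minimize $[\Phi(y)]_+^{1/N}+\frac{c}{2N}\|y-u\|$. Then $\|y-u\|\le\frac{2N}{c}[\Phi(u)]_+^{1/N}$. If $u$ is near $u^*$, so is $y$, and minimality forces $\Phi(y)\le0$.
\end{proof}

\section{Lower bounds}\label{S3}

In this section $g$ ranges over a small neighbourhood of the constant map $(1,\dots,1)$, and $f$ is close to a map vanishing at the origin. Thus $\m=f$ near the origin, and codimensions can be counted in the space of maps $f$.

The first construction places the classical chain of \cite[Example 1]{Kol} on a subspace of small dimension. The point is that only the restriction of $f$ to this subspace has to be prescribed.

\begin{proposition}\label{Pchain}
If $1\le s\le n$ and $k\ge n\binom{s+d}{d}$, then $E_{n,d}(k)\ge d^s$.
\end{proposition}

\begin{proof}
Put
$$f^0(x):=(x_2-x_1^d,\ \dots,\ x_s-x_{s-1}^d,\ x_s^d,\ x_{s+1},\ \dots,\ x_n).$$
The maps that agree with $f^0$ on $\R^s\times\{0\}$ form an affine subspace of $\PP^n$ of codimension $n\binom{s+d}{d}$. Let $f$ be such a map close to $f^0$. Its components $f_i$, $i\ne s$, have independent gradients at $0$ and vanish on
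$$\gamma(t):=(t,t^d,\dots,t^{d^{s-1}},0,\dots,0).$$
So this curve is their common zero set near $0$. Since $f_s(\gamma(t))=t^{d^s}$, the origin is an isolated solution, and $\|\m(\gamma(t))\|=|t|^{d^s}$ for small $t$. Hence $(f,g)\in\Sigma(\alpha)$ for every $\alpha<d^s$.
\end{proof}

\begin{proposition}\label{Plinear}
If $k\le nd-1$ or $k\le n^2/4$, then $E_{n,d}(k)\ge k+1$.
\end{proposition}

\begin{proof}
In the first case let $(w_1,\dots,w_n):=(1,\dots,n)$. In the second let $\nu:=\lceil n/2\rceil$ and
$$(w_1,\dots,w_n):=(1,2,\dots,\nu,2\nu,3\nu,\dots,(n-\nu+1)\nu).$$
In both cases $w_i=w_{i'}+w_{i''}$ with $i',i''<i$ for each $i\ge2$. Moreover, for $0\le j\le k+1$ there is a monomial $\phi_j\in\PP$ with $\phi_j(t^{w_1},\dots,t^{w_n})=t^j$. Put $f^0_1:=\phi_{k+1}$ and $f^0_i:=x_i-x_{i'}x_{i''}$ for $i\ge2$.

For $f$ near $f^0$, the equations $f_2=\dots=f_n=0$ define near the origin a curve $\gamma_f(t)$, parametrized by $t=x_1$. Let $\psi(f,t):=f_1(\gamma_f(t))$, so that $\psi(f^0,t)=t^{k+1}$. The equation $\partial_t^k\psi=0$ has a smooth solution $t=t(f)$. The $k$ functions $\partial_t^j\psi(f,t(f))$, $0\le j<k$, have independent differentials at $f^0$, as one sees by adding multiples of $\phi_0,\dots,\phi_{k-1}$ to $f^0_1$. They therefore vanish on a manifold of codimension $k$. For $f$ on this manifold, $\psi(f,\cdot)$ has a zero of order exactly $k+1$. It gives an isolated solution at which \eqref{EB} fails for every $\alpha<k+1$.
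\end{proof}

\begin{example}\label{Eline}
Write $x=(x_1,x')$ and let $f(x):=G(x_1,x'-b-x_1b')$, where $b,b'\in\R^{n-1}$ and $G\in\PP^n$ vanishes on the $x_1$-axis. The map $(G,b,b')\mapsto f$ is an immersion at $G=(0,x')$, $b=b'=0$. Hence the solution set contains a segment for all data in a manifold of codimension
$$n(d+1)-2(n-1)=n(d-1)+2.$$
The same count of parameters shows that the set of all maps in $\PP^n$ vanishing on some line has at least this codimension.
\end{example}

\section{Generic properties}\label{S4}

Fix an integer $k\ge0$. Call a set \emph{negligible} if it is covered by countably many semialgebraic sets of codimension greater than $k$. By Baire's theorem, a negligible semialgebraic set has codimension greater than $k$.

\begin{lemma}\label{Lgen}
Every $F\in\PP^n$ outside a negligible set has the following properties. At each zero of $F$, the corank of $\nabla F$ is at most $\sqrt k$. For each arc $\gamma$ and each integer $L$ with $1\le L\le\ord F(\gamma)$, there is a real subspace $T\subset\OO^n$ such that:
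\begin{enumerate}
\item[(a)] if $j\in\{1,d\}$, $\ell\le L$, $p\in\PP_j$ and $\ord p(\gamma)\ge\ell$, then
$$\nabla p(\gamma)T\subset\PP_j(\gamma)+t^\ell\OO;$$
\item[(b)] the maps $\dot F\in\PP^n$ with $\dot F(\gamma)\in\nabla F(\gamma)T+t^L\OO^n$ form a subspace of codimension at most $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $(F,x)\mapsto(F(x),\nabla F(x))$ is a submersion. So the maps having a zero of corank $\rho$ form a set of codimension at least $\rho^2$. This gives the first property.

Fix $L$, a bound for the degree of $\gamma$, and the ranks of the evaluation maps $\PP_j\to\OO/t^\ell$, $p\mapsto p(\gamma)$, for $j\in\{1,d\}$ and $\ell\le L$. There are countably many choices, and for each of them the pairs $(F,\gamma)$ with $\ord F(\gamma)\ge L$ form a semialgebraic set. Partition it into finitely many semialgebraic $C^1$ manifolds on which $(F,\gamma)\mapsto F$ has constant rank. Discard the images of those manifolds on which the rank is less than $\dim\PP^n-k$. Their union is negligible.

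Let $F$ be a remaining map, and consider the manifold through $(F,\gamma)$. Its tangent vectors $(\dot F,\xi)$ satisfy $\dot F(\gamma)+\nabla F(\gamma)\xi\equiv0\pmod{t^L}$. So the space $T$ of their second components satisfies (b). The kernels of the evaluation maps form vector bundles over the manifold. Extend $p$ to a local section and differentiate. This gives $\dot p(\gamma)+\nabla p(\gamma)\xi\equiv0\pmod{t^\ell}$ with $\dot p\in\PP_j$, which is (a).
\end{proof}

We call these maps $F$ \emph{general}. For the rest of the section we fix a general $F$, an arc $\gamma$ in adapted coordinates, an integer $L$ with $a_1<L\le\ord F(\gamma)$, and a space $T$ as above. We put
$$h:=|D_{<L}|.$$

\begin{proposition}\label{Pcount}
We have
\begin{equation}\label{count}
h+\sum_{e\in(D\setminus A)_{<L}}|\{i:a_i>e\}|\ \le\ k+1.
\end{equation}
\end{proposition}

\begin{proof}
Let $b_i:=\min\{a_i,L\}$ and $T^0:=\{\xi\in T:\ord\xi_i\ge b_i\text{ for all }i\}$. Property (a), applied to the coordinate functions, shows that $T^0$ has codimension at most $\sum_{i=1}^n|A_{<b_i}|$ in $T$. We have $\ord t\gamma_i'=a_i$ and
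$$\sum_i t\gamma_i'\,\partial_iF(\gamma)=t\frac{d}{dt}F(\gamma)\in t^L\OO^n.$$
This relation eliminates the first column of $\nabla F(\gamma)$, so that
$$\nabla F(\gamma)T^0\subset M:=\sum_{i=2}^n t^{b_i}\OO\,\partial_iF(\gamma)+t^L\OO^n.$$
By (b), the evaluation map $\PP^n\to\OO^n/M$ has rank at most $k+\sum_{i=1}^n|A_{<b_i}|$.

For each $e\in D_{<L}$, choose $p_e\in\PP$ with $\ord p_e(\gamma)=e$, and a complement $C_e$ of $M_e$ in $\R^n$. Lemma~\ref{Lmod}, applied modulo $t^{e+1}$, gives
$$\dim C_e\ge1+|\{i\ge2:b_i>e\}|.$$
By considering leading terms, we see that $\bigoplus_e p_eC_e$ injects into $\OO^n/M$. Hence
$$h+\sum_{i=2}^n|D_{<b_i}|\le k+\sum_{i=1}^n|A_{<b_i}|.$$
Since $A_{<b_1}=D_{<b_1}=\{0\}$, this is \eqref{count}.
\end{proof}

When $A$ has no small gaps, the sum in \eqref{count} may vanish, and we need a second restriction. Let
$$\mathcal I:=\{p\in\PP:\ord p(\gamma)\ge L\},\qquad G:=\{\nabla p(\gamma):p\in\mathcal I\}.$$
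The next result says, roughly, that $D$ is almost closed under the addition of $e$ whenever $G_e$ is large.

\begin{proposition}\label{Pshift}
There are integers $r_z\ge1$, indexed by $z\in D\cap(0,L)$, such that $\sum_z r_z\le k$ and
\begin{equation}\label{shift}
\sum_{b\le e<b'}[\dim G_e-r_z]_+\le\sqrt k\,|D\cap[z,z+b)|+n\,|D\cap[z+b,z+b')|
\end{equation}
for all integers $0\le b<b'\le L-z$.
\end{proposition}

\begin{proof}
By Nakayama's lemma, the $\OO$-module spanned by $G$ is generated by $n$ elements of $G$, some of which may be zero. Let $J$ be the matrix with these rows, and let $V:=\PP(\gamma)\bmod t^L$. By (a), the space $JT\bmod t^L$ lies in $V^n$. The rows of $\nabla F(\gamma)$ belong to $G$. Hence $JT\bmod t^L$ has dimension at least $nh-k$ by (b), and $J(0)$ has corank at most $\sqrt k$.

By (a) again, $T^1:=T\cap t^{a_1}\OO^n$ has codimension at most $n$ in $T$. The space $W:=JT^1\bmod t^L$ therefore has dimension at least $n(h-1)-k$, and the orders of its nonzero elements lie in $D\cap(0,L)$. So the numbers $r_z:=n-\dim W_z$ have sum at most $k$. The vector $t\gamma'$ is part of a basis of $t^{a_1}\OO^n$, and $Jt\gamma'\equiv0\pmod{t^L}$. Thus $W$ lies in a module with $n-1$ generators, and $r_z\ge1$ by Lemma~\ref{Lmod}.

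Now fix $z$. Choose a matrix $\Xi$ with $n-r_z$ columns, all in $T^1$, such that $J\Xi=t^zZ$ and $Z(0)$ has independent columns. For $p\in\mathcal I$, write $\nabla p(\gamma)=\mu J$ with $\mu\in\OO^n$, and put
$$\pi(p):=t^{-z}\nabla p(\gamma)\Xi=\mu Z.$$
The map $\pi$ is linear. By (a), each coordinate of $t^z\pi(p)$ lies in $V$ modulo $t^L$.

Let $Q:=\{p\in\mathcal I:\ord\nabla p(\gamma)\ge b\}$. For $p\in Q$, the vector $\mu$ lies in the kernel of $\mu\mapsto\mu J$ on $(\OO/t^b)^n$. By the Smith normal form, this kernel has at most $\sqrt k$ generators, and so does its image under $Z$. By Lemma~\ref{Lmod}, the condition $\pi(p)\equiv0\pmod{t^b}$ needs to be checked on at most $\sqrt k$ coordinates. It thus imposes at most $\sqrt k\,|D\cap[z,z+b)|$ linear conditions on $Q$. At most $n\,|D\cap[z+b,z+b')|$ further conditions give $\pi(p)\equiv0\pmod{t^{b'}}$. Let $Q'\subset Q$ be the subspace so obtained.

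For $p\in Q'$ we have $\mu Z\equiv0\pmod{t^{b'}}$. Hence $\mu$, and with it $\nabla p(\gamma)$, lies modulo $t^{b'}$ in a fixed module with $r_z$ generators. At each order $e<b'$, the leading coefficients of these gradients span a space of dimension at most $r_z$. Therefore the codimension of $Q'$ in $Q$ is at least the left side of \eqref{shift}.
\end{proof}

Call an order $e$ \emph{rich} if $\dim G_e\ge n/4$.

\begin{lemma}\label{Lrich}
If $m\le n/2$ and $a_m<\infty$, then all but at most $4h/n$ of the orders $a_1,\dots,a_m$ are rich.
\end{lemma}

\begin{proof}
The forms $p=\sum_{j\le m<i}c_{ij}x_ix_j$ make up a space of dimension $m(n-m)$. Those in $\mathcal I$ form a subspace of codimension at most $h$. If $p\ne0$, the order of $\nabla p(\gamma)$ is one of $a_1,\dots,a_m$, and its leading coefficient lies in $H:=\{0\}\times\R^{n-m}$. Hence
$$\sum_{j=1}^m\big(n-m-\dim(G_{a_j}\cap H)\big)\le h.$$
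All terms are nonnegative, and a term exceeds $n/4$ if $a_j$ is not rich.
\end{proof}

\section{Error bounds}\label{S5}

Our main result shows that the examples of Section~\ref{S3} account for the growth of the exponent.

\begin{theorem}\label{Tmain}
For each $d\ge2$ there is a constant $C>0$ such that, for all $n\ge2$ and $0\le k\le n^2/1000$,
$$\max\big\{k+1,\,2^{\frac14(k/n)^{1/d}}\big\}\le E_{n,d}(k)\le\max\big\{k+1,\,2^{C(k/n)^{1/d}}\big\}.$$
\end{theorem}

Each of the $2^n$ selections is a surjective linear function of $(f,g)$. Hence, outside a negligible set of pairs, all selections are general. To show that $\codim\Sigma(\alpha)>k$, it is thus enough to rule out the conclusion of Lemma~\ref{Larc} for general $F$. We begin with a range in which Proposition~\ref{Pcount} suffices.

\begin{theorem}\label{Tsmall}
Let $n,d\ge2$. Then $E_{n,d}(k)=k+1$ for $0\le k\le n(d-1)+1$. The pairs $(f,g)$ with infinitely many solutions form a set of codimension exactly $n(d-1)+2$.
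\end{theorem}

\begin{proof}
Let $k\le n(d-1)+1$, and let $F$ be a general map that vanishes on no line. By Example~\ref{Eline}, the last condition excludes only a negligible set. We claim that $\ord F(\gamma)\le(k+1)a_1$ for every arc $\gamma$.

Suppose not. Put $a:=a_1$ and $L:=(k+1)a+1$. Let $e_1<e_2<\cdots$ be the elements of $D\setminus A$. There are at least $d-1$ of them, since they include $\max A+ja$ for $1\le j<d$. Put $A_j:=A_{<e_j}$ for $1\le j<d$, and $A_d:=A_{d-1}$. Each $A_j$ contains $0$ and $a$.

Let $j<d$ and $x\in A$. The numbers $x+a,\dots,x+ja$ lie in $D$, and they cannot all lie in $(D\setminus A)_{<e_j}$, which has only $j-1$ elements. It follows that consecutive elements of $A_j$ differ by at most $ja$, and that $e_j\le\max A_j+ja$. By induction on $j\le d$, the set $Y_j:=A_1+\dots+A_j$ has maximum at least $ja$, and its consecutive elements differ by at most $a$.

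Now $Y_d\subset D$, and $h\le k+1$ by \eqref{count}. Hence $\max Y_d<(k+1)a$. In particular $da<L$, and
$$e_{d-1}\le\max A_{d-1}+(d-1)a\le\max Y_d<L.$$
Since $h\ge|Y_d|$, inequality \eqref{count} gives
$$k+1\ge1+\sum_{j=1}^d(|A_j|-1)+\sum_{j=1}^{d-1}(n+1-|A_j|)=n(d-1)+|A_{d-1}|.$$
Thus $A_{d-1}=\{0,a\}$, that is, $e_{d-1}<a_2$. In adapted coordinates,
$$p(\gamma)\equiv p(\gamma_1,0,\dots,0)\pmod{t^{a_2}}\quad\text{for all } p\in\PP.$$
So $D_{<a_2}\subset\{0,a,\dots,da\}$, whence $da=e_{d-1}<a_2$. Then $F(\gamma_1,0,\dots,0)$ has order greater than $da$, and $F$ vanishes on the $x_1$-axis. This contradiction proves the claim.

The claim, Lemma~\ref{Larc} and Proposition~\ref{Plinear} give $E_{n,d}(k)=k+1$. An infinite solution set contains a nonconstant analytic curve on which some selection vanishes, and a long truncation of this curve violates the inequality of the claim. So the semialgebraic set of pairs with infinitely many solutions is negligible for $k=n(d-1)+1$. Example~\ref{Eline} completes the proof.
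\end{proof}

For larger $k$, an arc may follow a solution set of positive dimension, and we must estimate $\delta$ itself. The next lemma does this for arbitrary data. Its proof uses Kronecker's device of differentiating a relation with respect to a projection.

\begin{lemma}\label{Lfew}
Let $\gamma$ be an arc with $\gamma(0)\in\SOL(f,g)$, and suppose that $\delta:=\ord\dist(\gamma,\SOL(f,g))$ is finite. Put $C_0:=8d^2\log(3d)$. Then every integer $\ell$ with $1\le\ell\le\ord\m(\gamma)$ satisfies
$$\ell\le\delta\exp\big(C_0|D_{<\ell}|^{1/d}\big).$$
\end{lemma}

\begin{proof}
Let $s:=\lceil d|D_{<\ell}|^{1/d}\rceil$, so that $\binom{s+d}{d}>(s/d)^d\ge|D_{<\ell}|$. Put $N:=\mathscr{R}(2s,2d^2+1)$ and $\Lambda:=(3d)^{4s}$. Then $\Lambda\ge3N+1$. It suffices to prove $\ell\le\Lambda^d\delta$, so assume the contrary.

For $0\le j\le d$, let $\theta_j$ be the largest integer $\theta\le\ell$ with the following property: for every real $s\times n$ matrix $U$, some nonzero polynomial $q$ on $\R^s$ of degree at most $j$ satisfies $\ord q(U\gamma)\ge\theta$. Then $\theta_0=0$, and $\theta_d=\ell$ by the choice of $s$. Take the least $j$ with $\theta_j>\Lambda^j\delta$, and put $\rho:=\Lambda^{j-1}\delta$. We have
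$$\rho\ge\delta,\qquad\theta_{j-1}\le\rho,\qquad\ell\ge\theta_j>\Lambda\rho.$$

For $U$ in a nonempty Zariski open set, every nonzero $q$ of degree less than $j$ satisfies $\ord q(U\gamma)\le\rho$. On a small open subset we can choose nonzero polynomials $q_U$ of degree at most $j$, depending smoothly on $U$, with
$$q_U(U\gamma)\equiv0\pmod{t^{\theta_j}}.$$
Fix $U$ in this subset and put $u:=U\gamma$. The polynomial $q_U$ is not constant, so some derivative $q_0:=\partial_\nu q_U$ is nonzero, and $\ord q_0(u)\le\rho$. Differentiate the congruence with respect to the entry $U_{\nu i}$. We get
\begin{equation}\label{kron}
q_0(u)\gamma_i\equiv q_i(u)\pmod{t^{\theta_j}},\qquad i=1,\dots,n,
\end{equation}
where $q_i:=-\partial q_U/\partial U_{\nu i}$ has degree at most $d$. Thus $\Psi:=(q_1/q_0,\dots,q_n/q_0)$ satisfies $\|\gamma-\Psi(u)\|=O(t^{(\Lambda-1)\rho})$.

The solution set is given by the inequalities $\varphi\le0$, where $\varphi$ runs over $-f_i$, $-g_i$ and $\langle f,g\rangle$. On bounded sets, $[\varphi]_+=O(\|\m\|)$. The functions $\tilde\varphi:=q_0^{2d}\cdot(\varphi\circ\Psi)$ are polynomials on $\R^s$ of degree at most $2d^2$, and
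$$[\tilde\varphi(u(t))]_+=O(t^{(\Lambda-1)\rho})=O(t^{3N\rho}).$$
By Lemma~\ref{LEB}, applied at $u(0)$, there are points $\tilde u(t)=u(t)+O(t^{3\rho})$ at which all $\tilde\varphi\le0$. For small $t>0$ we have $|q_0(\tilde u(t))|\ge ct^\rho$ with $c>0$, so $\Psi(\tilde u(t))$ is a solution. By \eqref{kron}, $\|\gamma(t)-\Psi(\tilde u(t))\|=O(t^{2\rho})$. Hence $\delta\ge2\rho\ge2\delta$, which is impossible.
\end{proof}

In the next two lemmas we assume $n<k\le n^2/1000$, and we take $F,\gamma,L,\delta$ as in Lemma~\ref{Larc}, with $F$ general. We keep the notation of Section~\ref{S4} and put
$$\kappa:=\Big\lceil\frac{k+1}{n}\Big\rceil,\qquad m:=100\kappa,\qquad B:=\Big\lceil2m\exp\big(C_0(5\kappa)^{1/d}\big)\Big\rceil.$$
Then $\kappa\le2k/n$ and $m\le n/2$. Let $w:=\min\{a_m,L\}$. By \eqref{count},
\begin{equation}\label{small}
h\le k+1\le\kappa n,\qquad |(D\setminus A)_{<w}|\le2\kappa.
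\end{equation}
Call $z\in D\cap(0,L)$ \emph{free} if $r_z\le n/8$, and \emph{blocked} otherwise. By Proposition~\ref{Pshift}, the number $\sigma$ of blocked elements satisfies
\begin{equation}\label{blocked}
\sigma\le8\kappa,\qquad h+\sigma(n/8-1)\le k+1.
\end{equation}

\begin{lemma}\label{Lcoarse}
We have $w\le B\delta$, and $D$ meets $(y,y+w]$ whenever $0\le y<L-w$. Consequently $L\le(k+1)B\delta$.
\end{lemma}

\begin{proof}
Put $\phi(y):=|A_{<y}|-1-2\kappa$. If $0<2y\le w$, then $A_{<y}+A_{<y}\subset D_{<2y}$, and \eqref{small} gives $\phi(2y)\ge2\phi(y)$. Also $\phi(w)<m$. Choose $i$ with $m\le2^i<2m$, and let $y:=w/2^i$. Then $\phi(y)<1$, and so
$$|D_{<y}|\le|A_{<y}|+2\kappa\le4\kappa+1\le5\kappa.$$
Lemma~\ref{Lfew}, with $\ell=\lceil y\rceil$, yields $w\le B\delta$. If $w=L$, nothing remains to be proved.

Suppose that $w=a_m<L$. By Lemma~\ref{Lrich}, at least $96\kappa$ of the orders $a_1,\dots,a_m$ are rich. Let $z$ be free, with $z+w<L$. Inequality \eqref{shift}, with $b=0$ and $b'=w+1$, gives
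$$96\kappa\cdot n/8\le n\,|D\cap[z,z+w]|.$$
So $(z,z+w]$ contains at least $12\kappa-1$ elements of $D$, and one of them is free by \eqref{blocked}. The interval $(0,w]$ contains $a_1,\dots,a_m$, so it also contains a free element. These two facts give the second assertion. If $L>(k+1)w$, that assertion produces $k+1$ positive elements of $D_{<L}$, contrary to \eqref{small}.
\end{proof}

The factor $B$ can be removed when it is small compared with $n$.

\begin{lemma}\label{Lexact}
There is an absolute constant $n_0$ such that $L\le(k+1)\delta$ whenever $n\ge n_0$ and $B\le n^{1/10}$.
\end{lemma}

\begin{proof}
Assume that $L>(k+1)\delta$. Since $k>n>B$, Lemma~\ref{Lcoarse} gives $w=a_m\le B\delta<L$. Put $R:=n/(8\sqrt k)$. As $k\le Bn\le n^{11/10}$, we have $R\ge n^{9/20}/8$. We choose $n_0$ so large that
\begin{equation}\label{large}
R\ge24B^2,\qquad n/8-1\ge8B^2.
\end{equation}

\subsubsection*{Step 1: a semigroup generated by rich orders}
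Consider the pairs $(a_j,a_{j+1})$ with $1\le j<m$. At most $8\kappa$ of them contain an order that is not rich. At most $2\kappa$ satisfy $a_{j+1}-a_j>a_1$, since in that case $a_j+a_1\in(D\setminus A)_{<w}$. Hence there are rich orders $\beta<\beta'\le w$ in $A\setminus\{0\}$ with $\beta'-\beta\le a_1\le\delta$.

Let $\Gamma$ be the set of nonnegative integer combinations of $\beta$ and $\beta'$, and let $\nu:=\lceil\beta/\delta\rceil\le B$. For $i\ge\nu$, the $\nu$ numbers $i\beta+j(\beta'-\beta)$, $0\le j<\nu$, lie in $\Gamma\cap[i\beta,(i+1)\beta)$. Therefore
\begin{equation}\label{semi}
|\Gamma_{<y}|\ge(y/\beta-1-\nu)\beta/\delta\ge y/\delta-2B^2\quad\text{for all } y\ge0.
\end{equation}

\subsubsection*{Step 2: counting the elements of $D$}
Cut $[0,L)$ into consecutive half-open cells of length $w$, the last of which may be shorter. Call a cell \emph{heavy} if it contains at least $R/2$ elements of $D$, and let $\eta$ be the number of heavy cells. Mark the heavy cells, their immediate predecessors, and the cells containing a blocked element. At most $2\eta+\sigma$ cells are marked.

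Let $z>0$ be an element of $D$ in an unmarked cell. We claim that
\begin{equation}\label{closed}
z+e\in D\quad\text{if } e\in\{\beta,\beta'\}\text{ and } z+e<L.
\end{equation}
Indeed, $z$ is free and $|D\cap[z,z+e)|<R$. If $z+e\notin D$, then \eqref{shift} with $b=e$ and $b'=e+1$ gives
$$n/8\le\dim G_e-r_z<\sqrt k\,R=n/8,$$
which is absurd.

The unmarked cells form at most $2\eta+\sigma+1$ maximal intervals. Each such interval $[y,y')$ contains at least $(y'-y)/\delta-3B^2$ elements of $D$. This is trivial if $y'-y\le w$. Otherwise Lemma~\ref{Lcoarse} provides $z\in D\cap(y,y+w]$. Then $(z+\Gamma)_{<y'}\subset D$ by \eqref{closed}, and \eqref{semi} applies. Each marked cell has length at most $B\delta$, so altogether
\begin{equation}\label{total}
h\ge L/\delta-4B^2(2\eta+\sigma+1)+\eta R/2.
\end{equation}

\subsubsection*{Step 3: removing the error term}
Combining \eqref{total} with \eqref{blocked} and $L/\delta>k+1$, we obtain
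$$\eta R/2+\sigma(n/8-1)<4B^2(2\eta+\sigma+1).$$
By \eqref{large}, this forces $\eta=\sigma=0$. So no cell is marked, and \eqref{total} gives $h>k+1-4B^2$. An element of $(D\setminus A)_{<w}$ would contribute more than $n/2$ to the sum in \eqref{count}. Hence there is no such element, and consecutive terms of $a_0,\dots,a_m$ differ by at most $a_1$.

Consecutive elements of the infinite set
$$\{0\}\cup\{a+j\beta\ :\ a\in A\cap(0,\beta],\ j=0,1,2,\dots\}$$
then also differ by at most $a_1$. Its first $k+2$ elements are at most $(k+1)a_1<L$, and they belong to $D$ by \eqref{closed}. This contradicts $h\le k+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tmain}]
Put $x:=(k/n)^{1/d}$. Proposition~\ref{Plinear} gives $E_{n,d}(k)\ge k+1$. If $x<4$, then $2^{x/4}\le k+1$. If $x\ge4$, let $s:=\lfloor x\rfloor-1$. Then $x/2\le s\le n$ and $\binom{s+d}{d}\le(s+1)^d\le k/n$, so Proposition~\ref{Pchain} gives $E_{n,d}(k)\ge2^{x/2}$. This proves the lower bound.

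For $k\le n$, the upper bound is contained in Theorem~\ref{Tsmall}. Let $k>n$. Then $x>1$, and $B\le2^{C_1x}$ with $C_1$ depending only on $d$. If $n\ge n_0$ and $B\le n^{1/10}$, Lemmas~\ref{Larc} and~\ref{Lexact} give $E_{n,d}(k)\le k+1$. Otherwise $n\le n_0B^{10}$, and Lemmas~\ref{Larc} and~\ref{Lcoarse} give
$$E_{n,d}(k)\le(k+1)B\le n^2B\le n_0^2B^{21}\le2^{Cx}$$
for a suitable $C$ depending only on $d$.
\end{proof}

\begin{corollary}
Fix $d\ge2$ and $N\ge1$. There are constants $c=c(d)>0$ and $c'=c'(d,N)>0$ such that, for all sufficiently large $n$,
\begin{align*}
E_{n,d}(k)&=k+1&&\text{if } k\le c\,n(\log n)^d,\\
E_{n,d}(k)&\ge n^N&&\text{if } k\ge c'n(\log n)^d.
\end{align*}
For a sequence $k=k(n)$, the numbers $E_{n,d}(k)$ are bounded by a polynomial in $n$ if and only if $k=O(n(\log n)^d)$.
\end{corollary}

\begin{proof}
For $k\le n$, the equality follows from Theorem~\ref{Tsmall}. If $n<k\le c\,n(\log n)^d$ with $c$ small, then $2^{C(k/n)^{1/d}}\le n$, and Theorem~\ref{Tmain} applies. The inequality is Proposition~\ref{Pchain} with $s=\lceil N\log_2n\rceil$. The last assertion follows from this inequality and the upper bound in Theorem~\ref{Tmain}.
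\end{proof}

\begin{remark}
For all $n,d\ge2$ and $k\ge0$, Proposition~\ref{Pcount} and Lemma~\ref{Lfew} with $\ell=L$ give the bound
$$E_{n,d}(k)\le\exp\big(C_0(k+1)^{1/d}\big),$$
which does not depend on $n$. For $k>n^2/1000$ it does not match Proposition~\ref{Pchain}, and we have not determined the order of growth in that range.
\end{remark}

\end{document}
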